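\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}

\title{Resetting a Martingale: A Short Proof and a Correction\\
of the Autospeculation Bound for DDPMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autospeculative Decoding (ASD) samples a $K$-step denoising diffusion model exactly while advancing several steps per parallel model call. Hu, Das, Sadigh and Anari (2025) state that it needs $O(K^{2/3}(\beta\eta d)^{1/3})$ calls when the step sizes are at most $\eta$ and the data covariance has trace at most $\beta d$. We give a short discrete-time proof of this rate, based on the fact that resetting a martingale to zero cannot increase its second moment. The statement itself needs a correction: for every fixed value of $\beta\eta d$, we construct data on which ASD makes $\Omega(K/\log K)$ calls in expectation. Under the original hypotheses, our proof gives the rate along the undiscretized trajectory, and for ASD itself outside an event of probability $\beta\eta d$. If $\beta\eta d=O(1)$ and the covariance bound also holds for the posteriors, as it does for data in a cube, we obtain both original conclusions, in expectation and with high probability.
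\end{abstract}

\section{Introduction}

A Denoising Diffusion Probabilistic Model (DDPM) generates a sample through $K$ sequential evaluations of a denoiser \citep{ho}. Autospeculative Decoding shortens this sequence without changing the output law. It guesses many future steps by freezing the current denoiser output, checks the guesses in parallel, and starts again after the first rejection. The main theorem of \citet[Section 5]{hu} bounds its adaptive complexity. With $\eps=\beta\eta d$, it reads as follows.

\begin{quote}
$(\star)$ If $\Tr(\Cov[\mu])\le\beta d$, all step sizes are at most $\eta$, and the speculation length is $\theta\asymp(K/\eps)^{1/3}$, then ASD makes $O(K^{2/3}\eps^{1/3})$ parallel calls in expectation, and $O(K^{2/3}\eps^{1/3}\log(1/\delta))$ calls with probability at least $1-\delta$.
\end{quote}

The published argument takes a worst case over the possible starting points of a round and controls it with Doob's maximal inequality. It then compares four continuous-time processes, using three Girsanov estimates and the evolution equations for the posterior mean and covariance. We follow the actual starting point of each round instead. The error of the frozen guess is then a martingale that is occasionally reset to zero, and none of those tools is needed.

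This also exposes a gap. The denoiser output is a martingale along the \emph{exact} diffusion, whereas ASD follows its \emph{Euler discretization}. We show that because of this difference \textbf{$(\star)$ is false as stated}. We therefore do not prove it verbatim. We prove the same rate in three corrected forms.

Our contributions are the following.

\medskip\noindent\textbf{A Short Proof:} Under exactly the hypotheses of $(\star)$, we bound the expected number of rounds along the exact trajectory by $O(1+K^{2/3}\eps^{1/3})$. This is the law under which the published calculation takes its expectations. The constants are explicit, and every larger $\theta$ is allowed, including $\theta=\infty$.

\medskip\noindent\textbf{Guarantees for the Actual Algorithm:} One change of measure gives the same bound for ASD itself, outside an event of probability $\eps$. If the covariance bound holds for every posterior and $\eps=O(1)$, both conclusions of $(\star)$ hold with no exceptional event.

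\medskip\noindent\textbf{A Counterexample:} For every fixed $\eps>0$, the hypotheses of $(\star)$ allow $\Omega(K/\log K)$ expected rounds. So the exceptional event cannot be removed under those hypotheses.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\alpha=(\sum_k|x_k|^\alpha)^{1/\alpha}$ for $\alpha>0$, and $x_+=\max(x,0)$. Distributions are identified with their densities, and $\N(z\mid c,\Sigma)$ is the Gaussian density at $z$. Total variation distance and KL divergence are $\TV$ and $\mathsf{KL}$. Implicit constants are universal unless we say otherwise.

\section{Related Work}

Speculative decoding is due to \citet{leviathan} and \citet{chen}. It was adapted to diffusions independently by \citet{debortoli} and \citet{hu}, using the reflection coupling of \citet{bourabee}. The analysis of \citet{hu} follows \citet{agr}, who treat any-order autoregressive models. We keep three ideas from these two papers: counting long and short rounds separately, combining Pinsker's inequality with Cauchy--Schwarz, and restarting to get a tail bound. \citet{soen} carry $(\star)$ over to block verification. \citet{anari} obtain $\widetilde O(\sqrt d)$ rounds for bounded data with a different, recursive algorithm. We know of no other proof of the $K^{2/3}$ rate for ASD, and of no earlier counterexample to $(\star)$.

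\citet{yin} express the expected number of rejections as a sum of total variation distances. For language models, \citet{zhao} describe speculative decoding conditionally on its output, with the start of the current round as a state variable. Lemma~\ref{lem:seq} is the Gaussian version of that description.

The martingale property of the denoiser and the resulting KL bound for the Euler scheme are well known; see \citet{benton}, \citet{reeves}, \citet{aghapour} and \citet{wainwright}. We claim no novelty for Lemma~\ref{lem:step}. \citet{zhou} shows that score errors which are small under the exact law can destabilize an Euler sampler. Our counterexample uses the exact score, and is built from the random energy model of \citet{derrida}.

\section{Martingales in Diffusion Models}

Like \citet{hu}, we work in the coordinates of stochastic localization \citep{eldan,elalaoui}, a reparametrization of the DDPM \citep{montanari}, with an exact denoiser. Throughout, $\mu$ is a distribution on $\R^d$, the time grid is $0=t_0<\dots<t_K$, and
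\[
\Tr(\Cov[\mu])\le\beta d,\qquad \eta_i:=t_{i+1}-t_i\le\eta,\qquad \eps:=\beta\eta d>0 .
\]
For $t>0$ and $y\in\R^d$, and also for $(t,y)=(0,0)$, define
\[
Z(t,y)=\int e^{\langle x,y\rangle-t\|x\|^2/2}\mu(dx),\qquad
\mu_{t,y}(dx)=\frac{e^{\langle x,y\rangle-t\|x\|^2/2}}{Z(t,y)}\,\mu(dx).
\]
A model call returns the mean $m(t,y)$ of the \emph{posterior} $\mu_{t,y}$. For $t>0$ it equals $\nabla_y\ln Z(t,y)$. Given a path $y_0=0,y_1,\dots,y_K$, put $m_i=m(t_i,y_i)$ and $\Delta_i=m_{i+1}-m_i$.

Two Markov chains must be distinguished. The \emph{exact chain} is $y_i=t_ix^\star+W_{t_i}$, where $x^\star\sim\mu$ and $W$ is an independent Brownian motion. We write $\pi_i$ for its law of $y_{i+1}$ given $y_i$. The \emph{Euler chain}, which the sampler runs, draws $y_{i+1}$ from
\[
q_i=\N(y_i+\eta_im_i,\ \eta_iI).
\]
We need one lemma about them, proved in Appendix~\ref{app:sl}.

\begin{lemma}[One-Step Error]\label{lem:step}
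Along the exact chain, $(m_i)$ is a martingale, and $v_i:=\E\|\Delta_i\|^2$ satisfies
\[
\sum_{i<K}v_i\le\beta d,\qquad \E\,\KL{\pi_i}{q_i}\le\frac{\eta v_i}{2}.
\]
\end{lemma}

\section{Autospeculative Decoding}

ASD draws independent seeds $u_i\sim\mathrm{Uniform}[0,1]$ and $\xi_i\sim\N(0,I)$ for $1\le i\le K$. It then works in rounds until $y_K$ is fixed. A round that starts with $y_0,\dots,y_a$ fixed does the following.
\begin{enumerate}
\item \emph{Propose.} Set $\hat y_a=y_a$ and $\hat y_{i+1}=\hat y_i+\eta_im_a+\sqrt{\eta_i}\,\xi_{i+1}$ for $a\le i<\min(K,a+\theta)$.
\item \emph{Verify.} For these $i$ in parallel, let $p$ and $q$ be the Gaussians with covariance $\eta_iI$ and means $\hat y_i+\eta_im_a$ and $\hat y_i+\eta_im(t_i,\hat y_i)$. Accept $\hat y_{i+1}$ if $u_{i+1}\le q(\hat y_{i+1})/p(\hat y_{i+1})$.
\item \emph{Advance.} Keep all proposals before the first rejection. If there is a rejection, also keep the mirror image of that proposal in the hyperplane bisecting the two means, and discard the later proposals.\footnote{This follows the text and Figure 1 of \citet{hu}. Their Verifier pseudocode returns the largest accepted index, which we read as the end of the accepted prefix.}
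\end{enumerate}
Let $R\le K$ be the number of rounds. ASD makes $2R$ parallel calls.

For the analysis we watch one step at a time. Let $a_i$ be the start of the round that fixes $y_{i+1}$, and let $J_i\in\{0,1\}$ indicate that $y_{i+1}$ came from a rejection. Thus $a_0=0$, and
\begin{equation}\label{eq:anchor}
a_{i+1}=\begin{cases}i+1&\text{if }J_i=1\text{ or }i+1-a_i=\theta,\\ a_i&\text{otherwise.}\end{cases}
\end{equation}
Put $p_i=\N(y_i+\eta_im_{a_i},\eta_iI)$ and $\mathcal F_i=\sigma(y_0,\dots,y_i,J_0,\dots,J_{i-1})$.

\begin{lemma}[Sequential Description]\label{lem:seq}
Given $\mathcal F_i$, the point $y_{i+1}$ has law $q_i$. Given also $y_{i+1}=z$, we have $J_i=1$ with probability $(1-p_i(z)/q_i(z))_+$. In particular, ASD outputs the Euler chain.
\end{lemma}

The proof is in Appendix~\ref{app:seq}. Let $Q$ be the law of the points and indicators in a run of ASD. Let $P$ be the law obtained by drawing $y_{i+1}$ from $\pi_i$ instead of $q_i$, with the rules for $J_i$ and $a_i$ unchanged. So $P$ applies the same verifier to the exact chain. Under either law, $R=\#\{i<K:a_i=i\}$.

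\section{Theoretical Guarantees}

The main result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Adaptive Complexity]\label{thm:main}
Let $L$ be any integer with $1\le L\le\theta$, and put
\[
B=\lceil K/L\rceil+\sqrt{KL\eps/2}.
\]
\begin{enumerate}
\item[(a)] $\E_P[R]\le B$.
\item[(b)] There is an event $G$ with $Q(G)\ge1-\eps$ and $\E_Q[R\one_G]\le6B$. Consequently $\E_Q[R]\le6B+\eps K$, and $Q(R>6B/\delta)\le\delta+\eps$ for all $\delta\in(0,1)$.
\item[(c)] If also $\Tr(\Cov[\mu_{t,y}])\le\beta d$ for all $t>0$ and $y$, then for all $\delta\in(0,1)$,
\[
\E_Q[R]\le8e^{\eps}B,\qquad Q\big(R>2B\lceil4e^{\eps}\ln(1/\delta)\rceil\big)\le\delta .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{The $K^{1/3}$ Speedup:} We may assume $\eps\le K$, since otherwise $R\le K\le K^{2/3}\eps^{1/3}$. For any $\theta\gtrsim(K/\eps)^{1/3}$, the choice $L=\min(\theta,\lceil(K/\eps)^{1/3}\rceil)$ gives
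\[
B=O(1+K^{2/3}\eps^{1/3}).
\]
This is the rate in $(\star)$, with the additive constant that $R\ge1$ forces.

\medskip\noindent\textbf{When the Original Conclusions Hold:} Part (c) gives both conclusions of $(\star)$ for $\eps=O(1)$, the regime in which \citet{hu} derive their speedup. Its hypothesis holds whenever $\mu$ is supported in a ball of radius $\sqrt{\beta d}$, for example for data in $[-1,1]^d$ with $\beta=1$. With no extra hypothesis, part (b) gives the expectation bound when $\eps\lesssim K^{-1/2}$. In general a correction is necessary, as we prove in Appendix~\ref{app:counter}.

\begin{theorem}[Counterexample]\label{thm:counter}
For every $\eps>0$ there is $c>0$ such that, for all large $K$, there are a dimension $d$ and a distribution $\mu$ on $\R^d$ with $\Tr(\Cov[\mu])\le\eps$ for which ASD with unit steps and any $\theta$ has
\[
\E_Q[R]\ge cK/\ln K .
\]
\end{theorem}

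This contradicts the expectation bound in $(\star)$. It also contradicts the tail bound, which implies the expectation bound by integration. The rescaling $(x,t,y)\mapsto(\lambda x,t/\lambda^2,y/\lambda)$ preserves $R$, so the example can be normalized to $\beta=1$ and $\eta d=\eps$.

\medskip\noindent\textbf{Comparison to the Published Proof:} Two steps in \citet[Appendix C.3]{hu} account for the discrepancy. The expectation bound applies identities of the exact process to the points visited by the algorithm, which amounts to replacing $Q$ by $P$. The tail bound applies the theorem inductively to a posterior, which need not satisfy the covariance hypothesis. Part (b) pays for the first step, and part (c) assumes what the second needs.

\section{Conclusion and Future Work}

The $K^{2/3}$ rate follows from the orthogonality of martingale increments, and one KL bound carries it from the exact chain to the sampler. We do not know whether the factor $e^\eps$ in Theorem~\ref{thm:main}(c) can be removed for large $\eps$. Our counterexample has $d\gg K$, which $(\star)$ permits. Whether the expectation bound can fail when $d\le K$ is also left open.

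\appendix

\section{Mathematical Preliminaries}

We use three classical inequalities.
\begin{itemize}
\item \emph{Pinsker:} $2\,\TV(\nu,\nu')^2\le\KL{\nu}{\nu'}$.
\item \emph{Data processing:} $\KL{\nu}{\nu'}\ge\nu(A)\ln(1/\nu'(A))-\ln2$ for every event $A$.
\item \emph{Gaussian log-Sobolev} \citep{gross}: if $q=\N(c,sI)$ and $\pi$ is a smooth positive probability density, then $\KL{\pi}{q}\le\frac s2\int\|\nabla\ln(\pi/q)\|^2\,d\pi$.
\end{itemize}

\section{Properties of Stochastic Localization}\label{app:sl}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By Bayes' rule, the law of $x^\star$ given $y_0,\dots,y_i$ is $\mu_{t_i,y_i}$. So $m_i=\E[x^\star\mid y_0,\dots,y_i]$ is a martingale, and $\sum_iv_i=\E\|m_K-m_0\|^2\le\Tr(\Cov[\mu])$. Moreover,
\[
\pi_i(z)=\int\N(z\mid y_i+\eta_ix,\eta_iI)\,\mu_{t_i,y_i}(dx)
=\N(z\mid y_i,\eta_iI)\,\frac{Z(t_{i+1},z)}{Z(t_i,y_i)} .
\]
Hence $\nabla\ln(\pi_i/q_i)(z)=m(t_{i+1},z)-m_i$, which equals $\Delta_i$ at $z=y_{i+1}$. The log-Sobolev inequality gives $\E\,\KL{\pi_i}{q_i}\le\eta_iv_i/2$.
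\end{proof}

\section{Analysis of Autospeculative Decoding}

\subsection{Proof of Lemma~\ref{lem:seq}}\label{app:seq}

The history $\mathcal F_i$ depends only on the seeds with index at most $i$, so $(u_{i+1},\xi_{i+1})$ is independent of it. The round that fixes $y_{i+1}$ has $\hat y_i=y_i$, so it tests a sample of $p_i$ against $q_i$. Accepted proposals have subprobability density $\min(p_i,q_i)$, and rejected ones have $(p_i-q_i)_+$. The reflection is an isometry that swaps $p_i$ and $q_i$, so it turns the latter into $(q_i-p_i)_+$. The two parts sum to $q_i$, and the share of the second at $z$ is $(1-p_i(z)/q_i(z))_+$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (a).} All expectations here are under $P$. Let $A_i=\{i-a_i<L\}\in\mathcal F_i$. Every round except the last either advances at least $L$ steps or ends in a rejection at a step $i$ where $A_i$ holds. Therefore
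\begin{equation}\label{eq:count}
R\le\lceil K/L\rceil+\sum_{i<K}J_i\one_{A_i}.
\end{equation}
The function $(1-p_i/q_i)_+$ takes values in $[0,1]$ and has $q_i$-mean $\TV(p_i,q_i)$. So $r_i:=\E[J_i\mid\mathcal F_i]\le\TV(p_i,q_i)+\TV(\pi_i,q_i)$, and Pinsker's inequality gives
\begin{equation}\label{eq:reject}
r_i^2\le\KL{p_i}{q_i}+\KL{\pi_i}{q_i}=\frac{\eta_i}2\|m_i-m_{a_i}\|^2+\KL{\pi_i}{q_i}.
\end{equation}

Fix $i$, let $s=(i-L+1)_+$, and put $D_j=m_j-m_{\max(a_j,s)}$ for $s\le j\le i$. Then $D_s=0$, and $D_i=m_i-m_{a_i}$ on $A_i$. By \eqref{eq:anchor}, \emph{$D_{j+1}$ is either $D_j+\Delta_j$ or $0$}. The vector $D_j$ is $\mathcal F_j$-measurable, and $\E[\Delta_j\mid\mathcal F_j]=0$ because $y_{j+1}\sim\pi_j$ given $\mathcal F_j$. Hence
\[
\E\|D_{j+1}\|^2\le\E\|D_j+\Delta_j\|^2=\E\|D_j\|^2+v_j .
\]
With \eqref{eq:reject} and Lemma~\ref{lem:step}, this gives $\E[r_i^2\one_{A_i}]\le\frac\eta2\sum_{j=s}^iv_j$. When we sum over $i$, each $v_j$ occurs at most $L$ times. By Cauchy--Schwarz,
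\[
\sum_{i<K}\E[J_i\one_{A_i}]=\sum_{i<K}\E[r_i\one_{A_i}]
\le\Big(K\sum_{i<K}\E[r_i^2\one_{A_i}]\Big)^{1/2}\le\sqrt{KL\eps/2}.
\]
Now (a) follows from \eqref{eq:count}.

\paragraph{Part (b).} The rule for $J_i$ is the same under both laws, so $\Lambda:=dP/dQ=\prod_i(\pi_i/q_i)(y_{i+1})$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:kl}
\E_Q[\Lambda\ln\Lambda-\Lambda+1]=\KL{P}{Q}=\sum_{i<K}\E_P\,\KL{\pi_i}{q_i}\le\eps/2 .
\end{equation}
Let $G=\{\Lambda\ge1/6\}$. The integrand on the left is nonnegative and exceeds $1/2$ off $G$, so $Q(G^c)\le\eps$. Also $\E_Q[R\one_G]\le6\,\E_Q[R\Lambda]=6\,\E_P[R]\le6B$. The two consequences follow from $R\le K$ and Markov's inequality.

\paragraph{Part (c).} By (a), $P(R\le2B)\ge1/2$. Data processing and \eqref{eq:kl} then give
\begin{equation}\label{eq:chance}
Q(R\le2B)\ge e^{-\eps}/4 .
\end{equation}
Suppose a round ends at index $a<K$, and let $\nu=\mu_{t_a,y_a}$. Since $\mu_{t_a+t,\,y_a+y}=\nu_{t,y}$, Lemma~\ref{lem:seq} shows that the rest of the run, shifted by $(t_a,y_a)$, is a fresh run of ASD on $\nu$ with $K-a$ steps. By hypothesis $\Tr(\Cov[\nu])\le\beta d$, and $B$ increases with $K$, so \eqref{eq:chance} applies to this run too. Thus $Q(R>k\lfloor2B\rfloor)\le(1-e^{-\eps}/4)^k$ for all integers $k\ge0$, which gives both claims. \qed

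\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}. We hide a Gaussian on which ASD is slow inside a mixture, with a weight too small to affect the covariance bound. The other components are chosen so that, with constant probability, the Euler chain rules them out one per step and is left with the Gaussian.

\paragraph{Construction.} Let $T=\lceil\ln K\rceil$. Split the coordinates into blocks $H_0,\dots,H_T,H_*$ of dimensions $N_n=\lceil e^{640n^3}\rceil$ and $N_*=\lfloor K^2/T^2\rfloor$. Set
\[
\rho_0^2=320,\qquad \rho_n^2=\frac{2\ln N_n}{n-1/2}\quad(n\ge1),
\]
so that $1280n^2\le\rho_n^2=O(n^2)$ for $n\ge1$. Let $\nu_n$ be uniform on the points $\rho_n\mathbf e$, where $\mathbf e$ ranges over the standard basis of $H_n$. Let $\nu_*=\N(0,I/K)$ on $H_*$. Define
\[
\mu\propto\sum_{n=0}^Tw_n\nu_n+w_*\nu_*,\qquad w_n=e^{-n}\quad(n\ge1),\qquad w_*=e^{-4T}.
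\]
The measure $\nu_0$ is a single atom. Taking second moments about it,
\[
\Tr(\Cov[\mu])\le\frac1{w_0}\Big(\sum_{n=1}^Te^{-n}(\rho_0^2+\rho_n^2)+e^{-4T}(\rho_0^2+K)\Big)=O(1/w_0).
\]
Fix $w_0$, depending only on $\eps$, so that this is at most $\eps$. From now on constants may depend on $\eps$, and $K$ is large.

Take $t_i=i$, and write $y^*$ for the projection of $y$ on $H_*$. Let $U_{n,i}\in H_n$ be the vector with coordinates $N_n^{-1}\exp(\rho_n\langle\mathbf e,y_i\rangle-i\rho_n^2/2)$, and let
\[
g_i=\frac{y_i^*}{K+i},\qquad \ell_i=(1+i/K)^{-N_*/2}\,e^{(K+i)\|g_i\|^2/2}.
\]
Integrating over each component gives
\begin{equation}\label{eq:drift}
m_i=\frac{\sum_nw_n\rho_nU_{n,i}+w_*\ell_ig_i}{\sum_nw_n\|U_{n,i}\|_1+w_*\ell_i}.
\end{equation}
We compare the Euler chain with the law $S$ of the linear chain
\[
y_{i+1}=y_i+b_i+\zeta_i,\qquad b_i=g_i\one_{i\ge T},\qquad \zeta_i\ \text{i.i.d. }\N(0,I).
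\]
This relation defines $\zeta_i$ as a function of the path. It implies
\begin{equation}\label{eq:g}
\|g_{i+1}\|\le\|g_i\|+\frac{\|\zeta_i^*\|}{K}\ \text{ for all }i,\qquad
g_{i+1}-g_i=\frac{\zeta_i^*}{K+i+1}\ \text{ for }i\ge T.
\end{equation}

\paragraph{Step 1: A typical event under $S$.} Let $\mathcal E$ be the event that, for all $i<K$ and $n\le T$:
\begin{enumerate}
\item[(E1)] $\|U_{n,i}\|\le e^{-10i}$, and $\|U_{n,i}\|_1\le e^{-10i}$ if $n\le i$;
\item[(E2)] $\|U_{i+1,i}\|_1\ge1/2$ if $i<T$;
\item[(E3)] $K/(2T)\le\|\zeta_i^*\|\le K$;
\item[(E4)] $\ell_i\le K$ if $i<T$, and $\ell_i\ge e^{-2i}$ if $i\ge T$.
\end{enumerate}
We show that $S(\mathcal E)\ge1/2$.

\smallskip\noindent\emph{(E1).} This is automatic for $i=0$. Under $S$, the $H_n$-part of $y_i$ is $\N(0,iI)$, so
\[
\E_S\|U_{n,i}\|_\alpha^\alpha=N_n^{1-\alpha}e^{\alpha(\alpha-1)i\rho_n^2/2}.
\]
For $n\ge1$ this equals $\exp\big((\alpha-1)(\alpha i-n+\frac12)\rho_n^2/2\big)$. If $i<n$, take $\alpha=1+\frac1{4n}$, so that $\alpha i-n+\frac12\le-\frac14$. If $i\ge n\ge1$, take $\alpha=1-\frac1{4n}$, so that $\alpha i-n+\frac12\ge\frac i{4n}$. If $n=0$, take $\alpha=\frac12$. In every case
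\begin{equation}\label{eq:moment}
\E_S\|U_{n,i}\|_\alpha^\alpha\le e^{-40k},\qquad k=\max(i,n).
\end{equation}
By Markov's inequality, $\|U_{n,i}\|_\alpha^\alpha\le e^{-20k}$ for all pairs with $k\ge1$, except with probability at most $\sum_{k\ge1}(2k+1)e^{-20k}<0.01$. This implies (E1), because $\|\cdot\|_\alpha$ decreases in $\alpha$, we always have $\alpha<2$, and $\alpha<1$ when $n\le i$.

\smallskip\noindent\emph{(E2).} Let $n=i+1$, so that $1<\alpha<2$. The coordinates of $U_{n,i}$ are independent and their sum has mean $1$. For $u\ge0$, both $u-\min(u,1)$ and $\min(u,1)^2$ are at most $u^\alpha$. By \eqref{eq:moment}, the sum of the coordinates truncated at $1$ has mean at least $3/4$ and variance at most $e^{-40n}$. By Chebyshev's inequality, (E2) fails with probability at most $\sum_{n\ge1}16e^{-40n}<0.01$.

\smallskip\noindent\emph{(E3).} The variable $\|\zeta_i^*\|^2$ has mean $N_*$ and variance $2N_*$. By Chebyshev's inequality and a union bound, (E3) fails with probability $O(K/N_*)=o(1)$.

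\smallskip\noindent\emph{(E4).} For $i<T$ we have $\E_S\ell_i=1$, so the upper bounds fail with probability at most $T/K$. For $i\ge T$, \eqref{eq:g} gives $g_i\sim\N(0,\gamma_iI)$ on $H_*$, where
\[
\gamma_i=\frac T{(K+T)^2}+\sum_{j=T+1}^i\frac1{(K+j)^2}\ \ge\ \frac1K-\frac1{K+i}-\frac{T^2+i}{K^3}.
\]
The inequality is a termwise comparison with
$\frac1K-\frac1{K+i}=\frac T{K(K+T)}+\sum_{j=T+1}^i\frac1{(K+j-1)(K+j)}$. Therefore
\[
\E_S[1/\ell_i]=\Big(K\gamma_i+\frac K{K+i}\Big)^{-N_*/2}
\le\Big(1-\frac{T^2+i}{K^2}\Big)^{-N_*/2}\le e^{1+i/T^2}\le e^i .
\]
By Markov's inequality, the lower bounds fail with probability at most $\sum_{i\ge T}e^{-i}=o(1)$.

\paragraph{Step 2: On $\mathcal E$, the two drifts nearly agree.} By (E3) and \eqref{eq:g}, $\|g_i\|\le K\le e^T$. Also $\sum_nw_n(1+\rho_n)=O(1)$. For $i<T$, the denominator in \eqref{eq:drift} is at least $e^{-i-1}/2$ by (E2), so (E1) and (E4) give
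\[
\|m_i\|\lesssim e^i\big(e^{-10i}+e^{-4T}K^2\big)\lesssim e^{-i}.
\]
For $i\ge T$, the denominator is at least $w_*\ell_i\ge e^{-6i}$, so (E1) gives
\[
\|m_i-g_i\|\le e^{6i}\sum_nw_n\big(\rho_n+\|g_i\|\big)\|U_{n,i}\|_1\lesssim Ke^{-4i}\le e^{-i}.
\]
Thus $h_i:=m_i-b_i$ satisfies $\|h_i\|\lesssim e^{-i}$ on $\mathcal E$. In particular $\sum_i\|h_i\|^2\le C$ there, with $C$ independent of $K$. Together with \eqref{eq:g} and (E3), we also get
\begin{equation}\label{eq:moves}
\|m_{i+1}-m_i\|\ge\frac1{4T}-O(1/K)\ge\frac1{5T}\qquad\text{on }\mathcal E,\text{ for }T\le i\le K-2.
\end{equation}

\paragraph{Step 3: $\mathcal E$ has constant probability under $Q$.} Let
\[
M_\pm=\exp\sum_{i<K}\Big(\pm\langle h_i,\zeta_i\rangle-\tfrac12\|h_i\|^2\Big).
\]
Both have $S$-mean $1$, and $M_+$ is the density of the Euler chain with respect to $S$. On $\mathcal E$ we have $M_+M_-\ge e^{-C}$. By Cauchy--Schwarz,
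\[
e^{-C}/4\le\big(\E_S[\sqrt{M_+M_-}\,\one_{\mathcal E}]\big)^2
\le\E_S[M_+\one_{\mathcal E}]\;\E_S[M_-]=Q(\mathcal E).
\]

\paragraph{Step 4: A moving drift forces many rounds.} Let $\tau_i=\TV(\N(m_i,I),\N(m_{a_i},I))$. By Lemma~\ref{lem:seq}, $\E_Q\sum_i\tau_i=\E_Q\sum_iJ_i\le\E_Q[R]$. For each $i\le K-2$, either a round starts at $i+1$, or $a_{i+1}=a_i$. So the triangle inequality gives
\[
\TV\big(\N(m_i,I),\N(m_{i+1},I)\big)\le\one_{a_{i+1}=i+1}+\tau_i+\tau_{i+1}.
\]
On $\mathcal E$, the left side is $\Omega(1/T)$ for $T\le i\le K-2$, by \eqref{eq:moves}. Summing over $i$ and taking expectations,
\[
3\,\E_Q[R]\gtrsim Q(\mathcal E)\,\frac{K-T-1}{T}\gtrsim\frac K{\ln K}.
\]
This proves Theorem~\ref{thm:counter}. \qed

\end{document}
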